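# When Is Jamming Needed? Secure Sum GDoF of the Symmetric $K$-User Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-user real Gaussian interference channel with confidential messages. All direct links have one strength, and all cross links have $\alpha$ times that strength, in decibel scale. For every $K\ge2$, every $\alpha\ge0$ and almost all channel coefficients, we determine the secure sum generalized degrees-of-freedom (GDoF). We also measure the jamming in an arbitrary code by each receiver's uncertainty about the signal of its own transmitter, and find the exact tradeoff between jamming and secure GDoF. For almost all coefficients, jamming is necessary if and only if $2/3<\alpha<2$. The answer changes when the direct gains are exactly equal and the cross gains are exactly equal. On that channel, for $K\ge4$ and every $\alpha$, a scheme without jamming achieves the secure sum capacity to within a constant gap, outside an outage set of small measure.

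## I. Introduction

Wyner [2] showed that a transmitter can protect a message by choosing its codeword at random from a bin. Networks offer a second tool, cooperative jamming, in which a transmitter also sends a signal that nobody is meant to decode [3], [4]. Jamming costs power and coordination, so one would like to know when it can be avoided.

Chen [1] studied this question for two users. He found the secure sum GDoF of the symmetric channel, and showed that Gaussian wiretap coding with treating interference as noise is optimal for $\alpha\le2/3$ and suboptimal for $2/3<\alpha<2$. His paper ends by asking when jamming is necessary in other networks. We answer this for the symmetric $K$-user channel, in terms of the sum rate.

* For almost all coefficients, Theorem 1 gives the secure sum GDoF for every $K$, every $\alpha$ and every budget of jamming. Each unit of jamming buys exactly $K/(2K-2)$ units of secure rate, up to an explicit saturation point. The converse covers all codes, so it shows that jamming is necessary for $2/3<\alpha<2$.
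* For equal direct gains, equal cross gains and $K\ge4$, Theorem 2 gives the secure sum capacity to within a constant gap, outside an outage set. Outside that set, jamming is worth only a bounded number of bits.

**Some related works:** For $K\ge3$, to our knowledge, the secure sum GDoF was known only in two cases. Xie and Ulukus [5] obtained $K(K-1)/(2K-1)$ at $\alpha=1$ for almost all coefficients. Geng and Jafar [6] showed that secrecy is free for $\alpha\le1/2$. Theorem 1 contains both values and Chen's curve.

Koyluoglu, El Gamal, Lai and Poor [7] achieved $K(K-2)/(2K-2)$ degrees of freedom without jamming on frequency-selective channels, by letting $K-1$ aligned interferers share the cost of binning. He and Yener [8] used this idea with lattices in the many-to-one channel. We use it too, and supply a matching converse for our model. Without secrecy, the symmetric channel is described by the W curve of Etkin, Tse and Wang [9], extended to $K$ users in [10], [11]. Approximating capacity outside an outage set follows [11], [12].

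Our scheme builds on real interference alignment [13] and on the aligned jamming of [1], [5]. Its new feature is that the $K$ jamming directions satisfy exactly one linear relation. Signals at different power levels are separated by a theorem of Kleinbock and Margulis [14]. Our converse starts from the submodularity of the entropy of independent sums [16], extended to sums that are partly conditioned on messages.

Section II gives the model and Section III the results. Sections IV and V prove achievability, and Section VI proves the converse. Logarithms are binary, user indices are taken modulo $K$, and the subscript $-k$ refers to all users other than $k$.

## II. System model and preliminaries

### A. Gaussian interference channel

As in [1], let $P=2^{2m}$ for a positive integer $m$, and put $p=\sqrt P$. Receiver $k$ observes

$$y_k(t)=p\,h_{kk}x_k(t)+p^{\alpha}\sum_{j\ne k}h_{kj}x_j(t)+z_k(t),\qquad t=1,\dots,n. \tag{1}$$

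The noises are i.i.d. $\mathcal N(0,1)$, the inputs satisfy $\mathbb E|x_k(t)|^2\le1$, and the coefficients $h_{kj}\in(1,2]$ are known everywhere. The *equal-gain channel* is the case $h_{kk}=h$ and $h_{kj}=g$ for all $j\ne k$.

Transmitter $k$ encodes a uniform message $w_k$ of rate $R_k$ using private randomness. Thus the pairs $(w_k,x_k^n)$ are independent. A rate tuple is achievable if, along some sequence of codes, each receiver decodes its message with vanishing error probability and

$$\tfrac1n\,\mathbb I(w_{-k};y_k^n)\to0\quad\text{for every }k. \tag{2}$$

### B. Measuring the amount of jamming

In [1], the randomness of an encoder is split into a binning part and a jamming part according to its purpose. A converse needs a definition that does not depend on such labels. We say that a sequence of codes has *jamming rate at most $J$* if

$$\limsup_{n\to\infty}\frac1{nK}\sum_{k}\mathbb H(x_k^n\mid y_k^n)\le J. \tag{3}$$

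The entropy is taken to be infinite for a non-discrete input.

A wiretap code whose receiver decodes the whole codeword has $J=0$. This includes the scheme without jamming in [1] and the scheme of [7]. Decodable binning is therefore not counted as jamming, even when it helps other users. Adding an i.i.d. jamming symbol of entropy $H$ at each transmitter gives jamming rate at most $H$.

Let $C_{\rm sum}(J)$ be the supremum of the achievable sum rates under (3), and define

$$d_{\rm sum}(\tau)=\lim_{m\to\infty}\frac{C_{\rm sum}(\tau\log p)}{\log p}.$$

The usual secure sum capacity and GDoF are $C_{\rm sum}=C_{\rm sum}(\infty)$ and $d_{\rm sum}=d_{\rm sum}(\infty)$.

Put $\delta=(1-\alpha)^+$ and $\mu=\max\{1,\alpha\}=\alpha+\delta$. The W curve is

$$W(\alpha)=\begin{cases}\max\{1-\alpha,\alpha\},&0\le\alpha\le2/3,\\ \delta+\alpha/2,&2/3\le\alpha\le2,\\ 1,&\alpha\ge2.\end{cases} \tag{4}$$

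The results are expressed through

$$d_0=\frac{\delta+(K-2)W(\alpha)}{K-1},\qquad b^*=\Bigl(\min\Bigl\{\frac{3\alpha-2}{2K-3},\ \frac{\alpha}{2K-1},\ 2-\alpha\Bigr\}\Bigr)^+. \tag{5}$$

### C. Wiretap codebook

Both of our schemes use the following outer code. It is a form of multiple-access resolvability [17], and is proved in Appendix A.

**Lemma 1.** *Let $v_1,u_1,\dots,v_K,u_K$ be independent and uniform on finite sets. Let $x_k$ be a function of $(v_k,u_k)$ with $|x_k|\le1$. Suppose that $R_k,R_k'\ge0$ satisfy*

$$R_k+R_k'<\mathbb I(v_k;y_k),\qquad \sum_{j\in\mathcal S}R_j'>\mathbb I(v_{\mathcal S};y_k\mid v_k) \tag{6}$$

*for every $k$ and every nonempty set $\mathcal S$ of users with $k\notin\mathcal S$. Then $(R_1,\dots,R_K)$ is achievable with jamming rate at most $\frac1K\sum_k\mathbb H(u_k)$.*

### D. A scheme without cooperative jamming

On the equal-gain channel, each user can send one common and one private pulse amplitude modulation (PAM) symbol. The interfering common symbols align into a single sum. Each user then spends only a fraction $1/(K-1)$ of its common rate on binning. Appendix B proves the following.

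**Lemma 2.** *Consider the equal-gain channel with $K\ge2$. There is a constant $c_K$, depending only on $K$, such that for all $P,\alpha,g$ and $t\ge0$,*

$$C_{\rm sum}(0)\ge Kd_0\log p-Kt-c_K \tag{7}$$

*for every $h\in(1,2]$ outside a set of measure at most $2^{-t}$. This set may depend on $K,P,\alpha,g,t$.*

## III. Main results

**Theorem 1.** *Fix $K\ge2$, $\alpha\ge0$ and $\tau\in[0,\infty]$. For almost all $\{h_{kj}\}\in(1,2]^{K\times K}$,*

$$d_{\rm sum}(\tau)=K\Bigl[d_0+\frac{K}{2(K-1)}\min\{\tau,b^*\}\Bigr]. \tag{8}$$

*Proof.* Section IV gives the scheme. The converse is Lemma 5 in Section VI, which holds for all coefficients. ∎

Taking $\tau=\infty$ and $\tau=0$ gives the following.

**Corollary 1.** *For each $K\ge2$ and $\alpha\ge0$, and almost all coefficients,*

$$\frac{d_{\rm sum}}K=\begin{cases}
1-\alpha,&0\le\alpha\le\frac12,\\[3pt]
\dfrac{1+(K-3)\alpha}{K-1},&\frac12\le\alpha\le\frac23,\\[7pt]
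\dfrac{K^2-3K+3+K(K-3)(1-\alpha)}{(K-1)(2K-3)},&\frac23\le\alpha\le1-\frac1{2K},\\[7pt]
1-\dfrac{K\alpha}{2K-1},&1-\frac1{2K}\le\alpha\le1,\\[7pt]
\dfrac{(K-1)\alpha}{2K-1},&1\le\alpha\le2-\frac1K,\\[7pt]
\dfrac{K-\alpha}{K-1},&2-\frac1K\le\alpha\le2,\\[7pt]
\dfrac{K-2}{K-1},&\alpha\ge2.
\end{cases} \tag{9}$$

*The optimum without jamming is $d_{\rm sum}(0)=Kd_0$. It is smaller than $d_{\rm sum}$ if and only if $2/3<\alpha<2$.*

The range in which jamming is needed is thus the same for every $K$. Also, $KW(\alpha)-d_{\rm sum}\le K/(K-1)$, so secrecy costs the whole network at most two GDoF, however many users it has.

Equal-gain channels form a null set, on which the behavior is different.

**Theorem 2.** *Consider the equal-gain channel with $K\ge4$. There is a constant $c_K$, depending only on $K$, such that for all $P,\alpha,g,h$,*

$$C_{\rm sum}\le Kd_0\log p+c_K. \tag{10}$$

*For all $P,\alpha,g$ and $t\ge0$, and all $h$ outside a set of measure at most $2^{-t}$, codes without jamming achieve $C_{\rm sum}$ to within $Kt+2c_K$ bits. Moreover, for every $\alpha$ and $g$ and almost all $h$,*

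$$d_{\rm sum}=d_{\rm sum}(0)=Kd_0 .$$

*Proof.* Bound (10) is proved in Section VI-D. The gap follows from Lemma 2, using the larger of the two constants. For the last claim, take $t=2\log m$ and apply the Borel–Cantelli lemma. ∎

At $\alpha=1$, Theorem 2 gives $K(K-2)/(2K-2)$, strictly below the generic value $K(K-1)/(2K-1)$. The assumption $K\ge4$ cannot be dropped, as Remark 2 shows.

## IV. Cooperative jamming scheme

The scheme superposes PAM streams at several power levels. The next lemma, proved in Section V, says that they can be separated whenever the streams at or below each level fit into that level.

**Lemma 3.** *Let $f_1,\dots,f_D$ be real polynomials in a vector variable $\xi$, linearly independent over $\mathbb R$. Let the levels $\ell_i$ and sizes $\lambda_i>0$ satisfy*

$$\sum_{i:\ \ell_i\le\ell_j}\lambda_i<\ell_j\quad\text{for every }j. \tag{11}$$

*Then, for almost every $\xi$ and every constant $C$, the minimum of*

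$$\Bigl|\sum_ip^{\ell_i-\lambda_i}f_i(\xi)\,q_i\Bigr|$$

*over nonzero integer vectors with $|q_i|\le Cp^{\lambda_i}$ tends to infinity as $m\to\infty$.*

Set

$$b=\min\{\tau,b^*\},\qquad c=W(\alpha)-\delta-\tfrac{2K-1}{2}\,b .$$

By (4) and (5), $c\ge0$. We will achieve $\delta+\frac{K-2}{K-1}c+(K-1)b$ GDoF per user. This equals the bracket in (8).

### A. Signal design and interference alignment

*1) Directions.* Define

$$e_k=\frac1{h_{kk}}\ \ (k<K),\qquad e_K=e_1+\dots+e_{K-1},\qquad \kappa_k=\frac1{h_{kk}e_k}.$$

Then $\kappa_k=1$ for $k<K$. The cross coefficients, together with $\kappa_K$ and $e_1,\dots,e_{K-1}$, are smooth coordinates on the space of positive matrices. We treat them as independent variables, and add one design variable $\omega\in(1,2]$.

Any $K-1$ of the linear forms $e_1,\dots,e_K$ are linearly independent. The remaining one is their combination with coefficients $\pm1$.

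*2) PAM blocks.* Let $\Gamma=K(K-1)+1$. Let $\mathcal T_M$ be the set of the $M^\Gamma$ monomials in $\kappa_K$ and the cross coefficients with all exponents in $\{0,\dots,M-1\}$. A *block of size $s$* is a random number

$$p^{-\lambda}\sum_{T\in\mathcal T_M}q_T\,T,\qquad\lambda=\frac{s}{(M+2)^\Gamma},$$

where the $q_T$ are independent and uniform on the integers in $[-p^\lambda,p^\lambda]$.

We identify a block with its coefficient vector and omit blocks of size zero. A block is bounded independently of $p$. Its entropy is $\theta s\log p+O(1)$, where $\theta=(M/(M+2))^\Gamma$. In this section, constants may depend on $K$ and $M$.

*3) Transmitted signals.* Let $\mathcal L_k=\{1,\dots,K\}\setminus\{k,k+1\}$. The data symbol $v_k$ consists of

* blocks $v_{k,0}$ and $v_{k,l}$, $l\in\mathcal L_k$, each of size $b$;
* a common block $v_{k,\rm c}$ of size $c$;
* a private block $v_{k,\rm p}$ of size $\delta$.

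The jamming symbol $u_k$ is a block of size $b$. All blocks are independent. Transmitter $k$ sends

$$x_k=\gamma\Bigl[p^{-(\alpha-1)^+}v_{k,0}+p^{-\delta}\Bigl(\kappa_ke_ku_k+\sum_{l\in\mathcal L_k}e_lv_{k,l}\Bigr)+\omega v_{k,\rm c}+p^{-\alpha}\omega^2v_{k,\rm p}\Bigr], \tag{12}$$

where the constant $\gamma>0$ ensures $|x_k|\le1$.

*4) Received signals.* Fix a receiver $k$, and write $e_i=\sum_{l\ne k}n_{il}e_l$ with $n_{il}\in\{0,\pm1\}$. Since $h_{kk}\kappa_ke_k=1$,

$$\begin{aligned}y_k={}&\gamma h_{kk}\Bigl[p^{\min\{1,2-\alpha\}}v_{k,0}+p^{\min\{1,\alpha\}}\sum_{l\in\mathcal L_k}e_lv_{k,l}+p\,\omega v_{k,\rm c}+p^{\delta}\omega^2v_{k,\rm p}\Bigr]\\&+\gamma\Bigl[p^{\min\{1,\alpha\}}S_0+p^{\alpha-\delta}\sum_{l\ne k}e_lS_l+p^\alpha\omega S_{\rm c}\Bigr]+\zeta+z_k .\end{aligned} \tag{13}$$

Here $\zeta=\gamma\omega^2\sum_{j\ne k}h_{kj}v_{j,\rm p}$ is bounded, and

$$\begin{aligned}S_0&=u_k+\sum_{j\ne k}h_{kj}v_{j,0},\qquad S_{\rm c}=\sum_{j\ne k}h_{kj}v_{j,\rm c},\\ S_l&=h_{kl}\kappa_lu_l+\sum_{j\ne k}\sum_{i\in\mathcal L_j}n_{il}h_{kj}v_{j,i}\qquad(l\ne k).\end{aligned} \tag{14}$$

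Each sum in (14) is $p^{-\lambda}$ times an integer combination of $\mathcal T_{M+1}$, with coefficients at most $K^2p^\lambda$ in absolute value. We identify these sums with their coefficient vectors too. Each of the $K$ sums $S_0$ and $S_l$ contains exactly one of the $K$ jamming blocks.

### B. Signal separation

Divide (13) by $\gamma h_{kk}$. Every stream then has a polynomial direction, namely a monomial of $\mathcal T_{M+1}$ times the factor in the table below. The sizes $\lambda$ of the streams in a nonempty row add up to strictly less than the budget of that row.

| Component | Level | Budget | Factor |
|---|---|---|---|
| $v_{k,\rm p}$ | $\delta$ | $\delta$ | $\omega^2$ |
| $v_{k,0}$ | $\min\{1,2-\alpha\}$ | $b$ | $1$ |
| $v_{k,l},\ l\in\mathcal L_k$ | $\min\{1,\alpha\}$ | $(K-2)b$ | $e_l$ |
| $v_{k,\rm c}$ | $1$ | $c$ | $\omega$ |
| $S_0$ | $\min\{1,\alpha\}$ | $b$ | $\kappa_ke_k$ |
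| $S_l,\ l\ne k$ | $\alpha-\delta$ | $(K-1)b$ | $\kappa_ke_ke_l$ |
| $S_{\rm c}$ | $\alpha$ | $c$ | $\kappa_ke_k\omega$ |

The polynomials $1$, $e_k$, $e_l$ $(l\in\mathcal L_k)$, $e_ke_l$ $(l\ne k)$, $\omega$, $e_k\omega$ and $\omega^2$ are linearly independent. To see this, group them by degree in $e$ and in $\omega$, and use the independence of any $K-1$ of the $e_l$. The monomials and $\kappa_k$ involve only the other variables. Hence all stream directions are linearly independent.

We check (11) by adding the budgets from the lowest level upward.

* For $\alpha\le1/2$, only the private block is present.
* For $1/2\le\alpha\le2/3$, we have $b=0$ and $c=2\alpha-1$. The totals at levels $\delta,\alpha,1$ are $\delta,\ \alpha,\ 3\alpha-1$.
* For $2/3\le\alpha\le1$, the totals at levels $\delta,\ 2\alpha-1,\ \alpha,\ 1$ are
$$\delta,\qquad\delta+(K-1)b,\qquad\delta+\tfrac12\bigl(\alpha+(2K-3)b\bigr),\qquad1 .$$
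They fit because $(K-1)b\le(2K-3)b\le3\alpha-2$.
* For $1\le\alpha\le2$, the totals at levels $2-\alpha,\ 1,\ \alpha$ are $b,\ (\alpha+b)/2,\ \alpha$. They fit because $b\le2-\alpha$.
* For $\alpha\ge2$, we have $b=0$ and $c=1$. The totals at levels $1,\alpha$ are $1,2$.

By Lemma 3 and Fubini's theorem, for almost all coefficients there is an $\omega$ for which the minimum distance at every receiver tends to infinity. Since $\zeta$ is bounded, $v_k$ can be estimated from $y_k$ with vanishing error probability. Fano's inequality gives

$$\mathbb I(v_k;y_k)\ge\theta\bigl(\delta+c+(K-1)b\bigr)\log p-o(\log p). \tag{15}$$

### C. Secure rate analysis

Given $v_k$, the output $y_k$ is a function of $(S_0,(S_l)_{l\ne k})$, $S_{\rm c}$ and $\zeta+z_k$. These three parts depend on disjoint sets of blocks, none of which belongs to $v_k$. So their leakages about $v_{\mathcal S}$ can be added.

* The first part has entropy at most $Kb\log p+O(1)$. Given all the data, it determines all $K$ jamming blocks. It therefore leaks at most $(1-\theta)Kb\log p+O(1)$.
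* The second part has entropy at most $c\log p+O(1)$. If some interferer lies outside $\mathcal S$, its entropy given $v_{\mathcal S}$ is at least $\theta c\log p-O(1)$.
* The third part leaks $O(1)$, because $\zeta$ is bounded.

Therefore

$$\mathbb I(v_{\mathcal S};y_k\mid v_k)\le\Bigl[(1-\theta)(Kb+c)+c\,\mathbf 1\{|\mathcal S|=K-1\}\Bigr]\log p+O(1). \tag{16}$$

Apply Lemma 1 with

$$R_k'=\Bigl[\frac c{K-1}+(1-\theta)(Kb+c)\Bigr]\log p+O(1).$$

Since $\theta<1$, the jamming rate is at most $b\log p\le\tau\log p$ for large $p$. Let $m\to\infty$ and then $M\to\infty$, discarding countably many null sets. By (15), each user achieves $\delta+\frac{K-2}{K-1}c+(K-1)b$, as required. ∎

**Remark 1.** If all cross coefficients equal $g$, the same proof works with $g$ as the only cross variable. So (8) also holds for almost all $(g,h_{11},\dots,h_{KK})$. Equal cross gains alone do not make jamming useless.

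**Remark 2.** Take the equal-gain channel with $K\in\{2,3\}$ and $\alpha=1$. Let $x_k=\gamma(hv_k+gu_k)$, where $u_k$ and $v_k$ are single PAM streams of size $1/3-\epsilon$. Then

$$y_k=\gamma p\Bigl[h^2v_k+gh\Bigl(u_k+\sum_{j\ne k}v_j\Bigr)+g^2\sum_{j\ne k}u_j\Bigr]+z_k .$$

The leakage is $O(1)$, so Lemmas 1 and 3 give $1/3$ per user for almost all $(g,h)$. This exceeds $d_0$, which is $0$ for $K=2$ and $1/4$ for $K=3$. Thus (10) fails for $K\le3$.

## V. Proof of Lemma 3

We use the polynomial case of quantitative nondivergence. It is [14, Theorem 5.2], whose "good function" hypothesis holds uniformly for polynomials of bounded degree [15].

**Lemma 4** (Kleinbock–Margulis). *Fix a ball $B$, a dimension $D$ and a bound on degrees. There are $C_0,\sigma>0$ with the following property. Let $F(\xi)$ be a $D\times D$ matrix of polynomials obeying the degree bound, invertible on the concentric ball $3^DB$. Suppose that*

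$$\sup_{\xi\in B}\bigl\|(\wedge^jF(\xi))\,w\bigr\|_\infty\ge1$$

*for $1\le j\le D$ and all nonzero $w\in\wedge^j\mathbb Z^D$. Then, for every $\eta>0$, the set of $\xi\in B$ such that $\|F(\xi)q\|_\infty<\eta$ for some nonzero $q\in\mathbb Z^D$ has measure at most $C_0\eta^\sigma$.*

Order the streams so that $\ell_1\le\dots\le\ell_D$. By (11), there is an $\epsilon>0$ with

$$\lambda_1+\dots+\lambda_i+(D+2)\epsilon\le\ell_i\quad\text{for all }i.$$

Let $\Phi_\xi(q)=\sum_ip^{\ell_i-\lambda_i}f_i(\xi)q_i$, and define

$$F(\xi)q=\bigl(p^{-\lambda_1-\epsilon}q_1,\ \dots,\ p^{-\lambda_{D-1}-\epsilon}q_{D-1},\ p^{-2\epsilon}\Phi_\xi(q)\bigr).$$

Fix a ball $B$ such that $f_D\ne0$ on $3^DB$, so that $F$ is invertible there. Countably many such balls cover almost every point. By linear independence, there is a $c_B>0$ such that

$$\sup_B\Bigl|\sum_it_if_i\Bigr|\ge c_B\max_i|t_i|\quad\text{for all real }t_i .$$

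Let $w\in\wedge^j\mathbb Z^D$ have a nonzero coordinate $w_I$. Put $i=\max I$ and $I'=I\setminus\{i\}$, so that $D\notin I'$. The coordinate of $(\wedge^jF(\xi))w$ indexed by $I'\cup\{D\}$ is

$$p^{-2\epsilon-\sum_{l\in I'}(\lambda_l+\epsilon)}\sum_{l\notin I'}\pm\,p^{\ell_l-\lambda_l}f_l(\xi)\,w_{I'\cup\{l\}} .$$

The term $l=i$ has $|w_I|\ge1$. So the supremum over $B$ of the absolute value of this coordinate is at least

$$c_B\,p^{\ell_i-\sum_{l\in I}\lambda_l-(D+1)\epsilon}\ge c_B\,p^\epsilon .$$

Hence Lemma 4 applies for all large $p$.

Take $\eta=p^{-\epsilon/2}$. The measures $C_0\,2^{-m\sigma\epsilon/2}$ are summable. So, for almost every $\xi\in B$ and all large $m$, every nonzero $q$ has $\|F(\xi)q\|_\infty\ge p^{-\epsilon/2}$. If $|q_i|\le Cp^{\lambda_i}$, the first $D-1$ coordinates are at most $Cp^{-\epsilon}$ in absolute value. For large $m$ this forces $|\Phi_\xi(q)|\ge p^{3\epsilon/2}$. ∎

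## VI. Converse

**Lemma 5.** *For each $K\ge2$ there is a constant $c_K$ such that, for all $P$, $\alpha$, $J$ and all coefficients,*

$$C_{\rm sum}(J)\le Kd_0\log p+\frac{K^2}{2(K-1)}\min\{J,\ b^*\log p\}+c_K. \tag{17}$$

Fix a sequence of reliable and secure codes, and let $d_k=R_k/\log p$. We write $A\preceq B$ if $A\le B+C/\log p+\epsilon_n$, where $C$ depends only on $K$ and $\epsilon_n\to0$. We write $A\simeq B$ if this holds in both directions. A quantity written without its user index is the average over users. For example, $d=\frac1K\sum_kd_k$.

### A. A submodular function and some basic bounds

Take finitely many independent pairs $(w_i,\mathbf s_i)$. Each consists of a finite-valued message and a signal in $\mathbb R^n$ of finite power. Attach two formal elements to each pair. The element $X_i$ stands for the whole signal, and $U_i$ stands for the randomness that remains once $w_i$ is known.

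For a set $A$ of elements, let $\mathcal S$ be the set of indices that occur in $A$. Let $\mathcal T$ be the set of $i$ with $U_i\in A$ and $X_i\notin A$. With $z^n$ an independent standard Gaussian vector, define

$$\rho(A)=\frac{\mathrm h\bigl(\sum_{i\in\mathcal S}\mathbf s_i+z^n\mid w_{\mathcal T}\bigr)-\mathrm h(z^n)}{n\log p},\qquad\rho(A\mid B)=\rho(A\cup B)-\rho(B).$$

Adding $U_i$ to a set that contains $X_i$ leaves $\rho$ unchanged.

**Lemma 6.** *The function $\rho$ is nondecreasing and submodular. Multiplying all signals in $A$ by a common factor $\gamma\ge1$ increases $\rho(A)$ by an amount in $[0,\log\gamma/\log p]$.*

*Proof.* See Appendix C. ∎

Thus $\rho$ obeys the usual rules of entropy: the chain rule, subadditivity, and decrease under conditioning.

We also need to raise the noise floor. For finitely many levels $0=t_0<t_1<\cdots$, include independent white Gaussian signals of variances $p^{2t_i}-p^{2t_{i-1}}$. Let $G_t$ be the set of their $X$-elements up to level $t$. These sets are nested, and $\rho(G_t)=t$. Conditioning on $G_t$ is the same as multiplying the other signals by $p^{-t}$.

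At receiver $k$, let $X_k',U_k'$ belong to the pair $(w_k,\,ph_{kk}x_k^n)$. For $j\ne k$, let $X_j,U_j$ belong to $(w_j,\,p^\alpha h_{kj}x_j^n)$. For real $t$, define

$$a_k(t)=\frac{\mathbb I(x_k^n;\,p^tx_k^n+z^n)}{n\log p},\qquad r_k(t)=\frac{\mathbb I(x_k^n;\,p^tx_k^n+z^n\mid w_k)}{n\log p}.$$

The difference $a_k-r_k$ is the normalized information about $w_k$. By data processing and Lemma 6, the functions $a_k$, $r_k$ and $a_k-r_k$ are nondecreasing and 1-Lipschitz. The power constraint gives $a_k(t)\preceq t^+$. Since the coefficients lie in $(1,2]$, Lemma 6 also gives

$$\begin{aligned}\rho(X_j\mid G_t)&\simeq a_j(\alpha-t),&\rho(X_k'\mid G_t)&\simeq a_k(1-t),\\ \rho(U_j\mid G_t)&\simeq r_j(\alpha-t),&\rho(U_k'\mid G_t)&\simeq r_k(1-t).\end{aligned}$$

In particular, $\rho(X_{-k}\mid G_\alpha)\preceq0$.

Reliability and secrecy take the form

$$d_k\preceq\rho(X_k'\mid U_k',X_{-k}), \tag{18}$$

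$$\rho(X_{-k}\mid U_k',U_{-k})\preceq0. \tag{19}$$

Indeed, the right side of (18) is the normalized $\mathbb I(w_k;y_k^n)$. The left side of (19) is the normalized $\mathbb I(w_{-k};y_k^n\mid w_k)$, and this mutual information is at most $\mathbb I(w_{-k};y_k^n)+\mathbb H(w_k\mid y_k^n)$.

Put $I_k=\rho(X_{-k})$ and $N_k=\rho(U_k',X_{-k})$, both computed at receiver $k$. By (18), $d_k\preceq\rho(X_k',X_{-k},G_t)-N_k$. Hence

$$d\preceq t+a(1-t)-N\qquad(t\ge\alpha). \tag{20}$$

Taking $t=\mu$ gives

$$d\preceq\mu-N. \tag{21}$$

Dropping $X_{-k}$ from (18) gives

$$d\preceq a(1)-r(1)\le a(\mu)-r(\mu)\le\delta+a(\alpha)-r(\mu). \tag{22}$$

Next, $I_k\ge\rho(X_{k+1})$, and $N_k-I_k=\rho(U_k'\mid X_{-k})\succeq\rho(U_k'\mid G_\alpha)$. Thus

$$a(\alpha)\preceq I,\qquad I+r(1-\alpha)\preceq N. \tag{23}$$

Combining (22) and (23),

$$d\preceq\delta+N-r(1-\alpha)-r(\mu). \tag{24}$$

### B. Bounds with unlimited jamming

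We show that $d$ is bounded by the right side of (9) on each interval.

*1) The range $1-\frac1{2K}\le\alpha\le2-\frac1K$.* By (19), $N\preceq r(1)+(K-1)r(\alpha)\le Kr(\mu)$. Add this to $K-1$ times (21) and $K$ times (24). For every $\alpha$ we obtain

$$(2K-1)d\preceq(K-1)\mu+K\delta-Kr(1-\alpha). \tag{25}$$

Since $r\ge0$, this gives the fourth and fifth lines of (9).

*2) The range $\alpha\le1/2$.* For any $\alpha\le1$, take $t=\max\{\alpha,\delta\}$ in (20). Then $1-t\le\alpha$, so (23) gives

$$d\preceq\max\{\alpha,\delta\}-r(\delta). \tag{26}$$

This gives the first line of (9).

*3) The range $1/2\le\alpha\le1-\frac1{2K}$.* Let $\beta=2\alpha-1$, so that $0\le\beta\le\alpha$ and $\alpha-\beta=\delta$. By the chain rule,

$$\rho(U_k',X_{-k}\mid G_\beta)\ge\rho(X_{k+1}\mid G_\beta)+\rho(U_k'\mid X_{-k},G_\alpha)\succeq a_{k+1}(\delta)+r_k(\delta).$$

By (19),

$$\rho(U_k',X_{-k}\mid G_\beta)\preceq\rho(U_k',U_{-k}\mid G_\beta)\preceq r_k(1)+\sum_{j\ne k}r_j(\delta).$$

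Averaging gives $a(\delta)\preceq r(1)+(K-2)r(\delta)$. Insert this in (20) with $t=\alpha$, and add (24). The result is

$$2d\preceq1+(K-3)\,r(\delta). \tag{27}$$

Let $K\ge3$. Adding (27) to $K-3$ times (26) gives $(K-1)d\preceq1+(K-3)\alpha$, the second line of (9). Adding $K$ times (27) to $K-3$ times (25) gives the third line:

$$(K-1)(2K-3)\,d\preceq K^2-3K+3+K(K-3)\delta .$$

For $K=2$, these two lines are Chen's bound $d\preceq\max\{\delta,\beta\}$ [1], which we rederive. Put $t=\max\{\delta,\beta\}$, and let $j$ be the other user. By (18) and (19),

$$\begin{aligned}d_k&\preceq\rho(U_k',X_j,G_\delta)-N_k+\rho(X_k'\mid U_k',G_\delta)\\&\preceq\rho(U_k',U_j,G_t)-N_k+a_k(\alpha)-r_k(\alpha)\\&\preceq t+r_j(\delta)+a_k(\alpha)-N_k .\end{aligned}$$

The last step uses $1-t\le\alpha$ and $\alpha-t\le\delta$. Averaging and using (23) gives $d\preceq t$.

*4) The range $\alpha\ge2-\frac1K$.* Let $s=\min\{\alpha-1,1\}$ and $t=\alpha-s\ge1$. Then $\rho(U_k'\mid G_t)\preceq0$, so (19) gives $\rho(X_{k+1}\mid G_t)\preceq\rho(U_{-k}\mid G_t)$. Hence $a(s)\preceq(K-1)r(s)$. By (22),

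$$d\preceq1-s+a(s)-r(s)\preceq1-s+\frac{K-2}{K-1}\,s=1-\frac{s}{K-1}.$$

This gives the last two lines of (9).

### C. The bound with limited jamming

Let the jamming rate be at most $J=\tau\log p<\infty$. At receiver $k$,

$$n\log p\cdot\rho(X_{-k}\mid U_{-k})=\mathbb I(w_{-k};y_k^n,x_k^n)\le\mathbb I(w_{-k};y_k^n)+\mathbb H(x_k^n\mid y_k^n).$$

Therefore

$$I\preceq(K-1)\,r(\mu)+\tau. \tag{28}$$

Let $\tilde y^n=p^\mu x_k^n+\tilde z^n$, with fresh standard Gaussian noise. Then

$$\mathbb I(w_k;y_k^n)+\mathbb I(x_k^n;\tilde y^n\mid w_k)\le\mathbb I(x_k^n;y_k^n,\tilde y^n)\le\mathbb I(x_k^n;y_k^n)+\mathbb H(x_k^n\mid y_k^n).$$

The normalized $\mathbb I(x_k^n;y_k^n)$ equals $\rho(X_k'\mid X_{-k})\preceq\mu-I_k$. Thus

$$d\preceq\mu-I-r(\mu)+\tau. \tag{29}$$

By (22) and (23), $d\preceq\delta+I-r(\mu)$. Add $K$ times this inequality, twice (28), and $K-2$ times (29). The terms in $I$ and $r(\mu)$ cancel, leaving

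$$2(K-1)\,d\preceq(K-2)\mu+K\delta+K\tau. \tag{30}$$

For $2/3\le\alpha\le2$ we have $(K-2)\mu+K\delta=2(K-1)d_0$. So (30) and Section VI-B together give (17). For the other $\alpha$ we have $b^*=0$, and Section VI-B suffices. This proves Lemma 5. ∎

### D. Proof of bound (10)

By Lemma 5, we may assume $2/3\le\alpha\le2$.

On the equal-gain channel, one function $\rho$ can describe all receivers at once. Take two independent copies of each pair $(w_j,x_j^n)$. Scale the first by $p^\alpha g$ and call its elements $X_j,U_j$. Scale the second by $ph$ and call its elements $X_j',U_j'$. The second copy of user $k$ and the first copies of the other users have exactly the law seen at receiver $k$. So (18) and (19) hold for every $k$, with the same $\rho$.

For sets $A,B$ of unprimed elements, with primed versions $A',B'$, we have

$$\rho(A'\mid B',G_\delta)\preceq\rho(A\mid B). \tag{31}$$

For $\alpha\le1$, the two sides differ only by the common scaling factor $h/g$, and Lemma 6 applies. For $\alpha\ge1$, the same lemma gives $\rho(A'\mid B')\simeq\rho(A\mid B,G_{\alpha-1})\le\rho(A\mid B)$. This is the step that needs equal direct gains.

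Define

$$\phi_k=\rho(U_k'\mid X_{-k})=N_k-I_k,\qquad\psi_k=\rho(X_k\mid X_{-k}).$$

Since $I_k\ge\rho(X_{k+1})+\rho(X_{k+2}\mid X_{k+1})\ge\rho(X_{k+1})+\psi_{k+2}$,

$$a(\alpha)+\psi\preceq I. \tag{32}$$

Secrecy at receiver $j$ gives $I_j+\phi_j\preceq\rho(U_j')+\rho(U_{-j})$. Equivalently,

$$\rho(X_{-j}\mid U_{-j})\preceq r_j(1)-\phi_j. \tag{33}$$

We now use secrecy at receiver $j=k+1$ to bound what receiver $k$ can decode. In (18), introduce $G_\delta$, then $X_k$, then $U_{-j}'$ by the chain rule:

$$d_k\preceq\rho(G_\delta)+\rho(X_k\mid X_{-k})+\sum_{l\ne j,k}\rho(U_l'\mid X_{-l})+\rho(X_k'\mid U_{-j}',G_\delta).$$

By (31) and (33), the last term satisfies

$$\rho(X_k'\mid U_{-j}',G_\delta)\preceq\rho(X_k\mid U_{-j})\preceq r_j(1)-\phi_j .$$

Averaging over $k$,

$$d\preceq\delta+\psi+(K-3)\phi+r(1). \tag{34}$$

By (22) and $r(1)\le r(\mu)$,

$$d\preceq\delta+a(\alpha)-r(1). \tag{35}$$

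Adding (34) and (35), and using (32), gives

$$2d\preceq2\delta+I+(K-3)\phi. \tag{36}$$

Also $\phi\preceq r(1)$, so (35), (23) and (21) give

$$d\preceq\delta+I-\phi,\qquad d\preceq\mu-I-\phi. \tag{37}$$

Add twice (36), $K-4$ times the first inequality in (37), and $K-2$ times the second. The weights are nonnegative because $K\ge4$. Both $I$ and $\phi$ cancel, and we obtain

$$2(K-1)\,d\preceq K\delta+(K-2)\mu=2(K-1)d_0 .$$

Letting $n\to\infty$ proves (10). ∎

## VII. Conclusion

For symmetric link strengths and almost all coefficients, we determined the secure sum GDoF of the $K$-user interference channel as a function of the jamming rate. Jamming is needed exactly when $2/3<\alpha<2$. On the equal-gain channel with at least four users, binning and alignment alone come within a constant gap of the secure sum capacity, outside an outage set. We have not determined the full curve of the three-user equal-gain channel, and we have not treated unequal link strengths.

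## Appendix A: Proof of Lemma 1

Draw the codewords $v_k^n(w_k,w_k')$ with i.i.d. symbols, where the binning index $w_k'$ is uniform with rate $R_k'$. Transmitter $k$ draws $u_k^n$ i.i.d. and forms $x_k^n$ symbol by symbol. Averaged over the other codebooks, receiver $k$ sees a memoryless channel from $v_k$. By the first condition in (6), it decodes $(w_k,w_k')$ with vanishing error probability.

For secrecy we use Jensen's inequality as in [18]. Let $\mathcal C$ denote the codebooks, and let $R'_{\mathcal S}=\sum_{j\in\mathcal S}R_j'$. Let $f(\cdot\mid v_k^n,v_{\mathcal S}^n)$ be the density of $y_k^n$ when all remaining symbols are i.i.d. Since $w_{-k}$ is independent of $(v_k^n,\mathcal C)$,

$$\mathbb I(w_{-k};y_k^n\mid\mathcal C)\le\mathbb I(w_{-k};y_k^n\mid v_k^n,\mathcal C)\le\mathbb E\log\frac{\sum_{\tilde w}f\bigl(y_k^n\mid v_k^n,(v_j^n(w_j,\tilde w_j))_{j\ne k}\bigr)}{2^{nR'_{-k}}\,f(y_k^n\mid v_k^n)},$$

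where $\tilde w$ ranges over the binning indices of the other users.

Condition on the transmitted indices, the transmitted codewords and $y_k^n$. Move the expectation over the other codewords inside the logarithm. A tuple $\tilde w$ that agrees with the transmitted one exactly on $\mathcal S$ contributes $f(y_k^n\mid v_k^n,v_{\mathcal S}^n)$. There are at most $2^{n(R'_{-k}-R'_{\mathcal S})}$ such tuples. Put

$$\iota_{\mathcal S}=\log\frac{f(y_k^n\mid v_k^n,v_{\mathcal S}^n)}{f(y_k^n\mid v_k^n)}.$$

For any $s\in(0,1]$, the leakage is then at most

$$\mathbb E\log\Bigl(1+\sum_{\mathcal S\ne\emptyset}2^{\iota_{\mathcal S}-nR'_{\mathcal S}}\Bigr)\le\frac{\log e}{s}\sum_{\mathcal S\ne\emptyset}\mathbb E\,2^{s(\iota_{\mathcal S}-nR'_{\mathcal S})}.$$

Each $\iota_{\mathcal S}$ is a sum of $n$ i.i.d. terms. They are bounded above because the alphabets are finite, and their mean is $\mathbb I(v_{\mathcal S};y_k\mid v_k)<R'_{\mathcal S}$. For small $s$, the right side therefore decays exponentially in $n$.

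Hence some sequence of codebooks makes all error probabilities and leakages vanish. For it, Fano's inequality gives $\mathbb H(x_k^n\mid y_k^n)\le n\mathbb H(u_k)+o(n)$. ∎

## Appendix B: Proof of Lemma 2

Here $O(1)$ terms depend only on $K$. Let $c=W(\alpha)-\delta$, $Q=\lfloor p^c\rfloor$ and $Q'=\lfloor p^\delta\rfloor$. Take $v_k=(q_k,q_k')$ uniform on $\{0,\dots,Q-1\}\times\{0,\dots,Q'-1\}$, and send

$$x_k=\frac{q_k}{2Q}+p^{-\alpha}\frac{q_k'}{2Q'} .$$

With $S=\sum_{j\ne k}q_j$,

$$y_k=\frac{phq_k+p^\alpha gS}{2Q}+\frac{p^\delta hq_k'}{2Q'}+\zeta+z_k, \tag{38}$$

where $\zeta$ collects the other private symbols and $|\zeta|\le K$.

*Counting near collisions.* Let $\mathcal M(h)$ be the number of integer pairs $(A,B)$ with $|A|\le Q-1$, $|B|\le(K-1)(Q-1)$ and

$$|phA+p^\alpha gB|\le2Qp^\delta .$$

If $\alpha\le1/2$, then $Q=1$ and $\mathcal M=1$. Otherwise, (4) gives $Qp^\delta\le\min\{p,p^\alpha\}$ and $Q^2\le p^\alpha$.

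At most nine counted pairs have $AB=0$. Any other pair that is counted for some $h$ satisfies

$$|B|\le4p^{1-\alpha}|A|,\qquad|A|\le2KQp^{-\delta}.$$

It is counted on an interval of $h$ of length at most $4Qp^{\delta-1}/|A|$. Summing over $B$ and then over $A$,

$$\int_1^2\mathcal M(h)\,dh\le9+4KQp^{-\delta}\cdot32Qp^{\delta-\alpha}\le9+128K .$$

By Markov's inequality, $\log\mathcal M(h)\le t+O(1)$ outside a set of measure at most $2^{-t}$.

*Decoding.* Let $E$ be the sum of the last three terms in (38). The integer $\lfloor E/p^\delta\rfloor$ has bounded second moment, and hence bounded entropy. Together with $y_k$, it confines the first term of (38) to an interval of length $p^\delta$. At most $\mathcal M(h)$ pairs $(q_k,S)$ fall in such an interval. Thus $\mathbb H(q_k,S\mid y_k)\le t+O(1)$.

The values of the second term are at least $1/2$ apart, so the same argument gives $\mathbb H(q_k'\mid y_k,q_k,S)=O(1)$. Therefore

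$$\mathbb I(v_k;y_k)\ge(c+\delta)\log p-t-O(1).$$

*Secrecy.* We have

$$\mathbb I(v_{\mathcal S};y_k\mid v_k)\le\mathbb H(S)-\mathbb H(S\mid q_{\mathcal S})+O(1).$$

Here $\mathbb H(S)\le\log(KQ)$, and $\mathbb H(S\mid q_{\mathcal S})\ge\log Q$ unless $|\mathcal S|=K-1$. So Lemma 1 applies with no jamming symbols and $R_k'=\frac{c}{K-1}\log p+O(1)$. It gives $R_k\ge d_0\log p-t-O(1)$. If this bound is negative, (7) is trivial. ∎

## Appendix C: Proof of Lemma 6

In a set $A$, each index is in one of three states: absent, represented by $U_i$ only, or represented by $X_i$. Fix $i$. Let $\mathbf n$ be the noise plus the other signals present, and let $\bar w$ be the other messages that are conditioned on. Raising $i$ through its states increases $n\log p\cdot\rho$ first by

$$\mathbb I(\mathbf s_i;\ \mathbf s_i+\mathbf n,\bar w\mid w_i)\qquad\text{and then by}\qquad\mathbb I(w_i;\ \mathbf s_i+\mathbf n,\bar w).$$

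Both increments are nonnegative, so $\rho$ is nondecreasing. It also follows that the gain from adding $X_i$ or $U_i$ does not grow with the state of $i$.

Now raise the state of another index $j$. The first step adds the independent signal $\mathbf s_j$ to the observation and reveals $w_j$. The second step deletes $w_j$ from the observation. In both cases the new observation is a degraded version of $(\mathbf s_i+\mathbf n,\bar w)$. By data processing, neither increment grows. So the gain from adding any element is nonincreasing in $A$, which is submodularity.

Finally, let $\mathbf s$ be the sum of the signals in $A$, and let $\gamma\ge1$. The observation $\mathbf s+z^n$ is a degraded version of $\gamma\mathbf s+z^n$, so scaling does not decrease $\rho(A)$. Moreover,

$$\mathrm h(\gamma\mathbf s+z^n\mid w_{\mathcal T})=n\log\gamma+\mathrm h(\mathbf s+z^n/\gamma\mid w_{\mathcal T})\le n\log\gamma+\mathrm h(\mathbf s+z^n\mid w_{\mathcal T}).\qquad∎$$
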